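# The cost of superfluous components in envelope and partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the asymptotic theory of the likelihood-based predictor envelope estimator from the true dimension $m$ to $m+k$ components. For a fixed number $p$ of predictors with a density, and finite fourth moments, we obtain the limit distribution without conditions on the eigenvalues. For normal predictors we determine how much of the gain in asymptotic variance over least squares survives. As $p-m$ grows, the worst-case share tends to an explicit constant, which is $(k+1)^{-2}$ for one response.

We also let $p\to\infty$ with $p/n\to0$, assuming normal data, one response, fixed material parameters and eigenvalues bounded away from zero and infinity. The share is then at least of order $(k+1)^{-2}$ for every spectrum, and it is one if the limiting spectrum has no atoms. It is exactly $(k+1)^{-2}$ if the immaterial covariance is spherical, a case in which partial least squares retains nothing once $k\ge1$.

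## 1 Introduction

A regression fitted by partial least squares (PLS) or by a predictor envelope requires a choice of the number of components. Too few components cause bias, so it is natural to err on the high side. In this article we ask how much of the advantage over ordinary least squares (OLS) is lost by doing so.

Cook, Helland and Su (2013; hereinafter CHS) showed that the two methods estimate the same subspace, an envelope in the sense of Cook, Li and Chiaromonte (2010). Their main inferential results, Propositions 4.3 and 4.4, concern the likelihood-based estimator at the true envelope dimension $m$. It is root-$n$ consistent and asymptotically normal, and under normality its asymptotic covariance never exceeds that of OLS. CHS also argued, from the form of the objective function and from numerical evidence, that it is less sensitive than PLS to the number of components.

Later work has mostly dealt with the dimension by estimating it consistently. Zhang and Mai (2018) gave consistent criteria, and showed that population minimizers of larger dimension contain the envelope. Eck and Cook (2017) and Eck (2020) averaged over dimensions with weights that concentrate on the true one. Jacobson and Zou (2023) found that a predictor envelope often has nearly as many effective degrees of freedom as OLS. For PLS, Cook and Forzani (2019) gave prediction rates in high dimensions, and Ahn and Bae (2022) found that surplus components can harm forecasts in factor models.

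We know of no published result that gives the size of the loss for an overfitted envelope. The usual arguments do not apply, because the larger subspace is not identified. Limits at such singular points are governed by projections onto cones (Chernoff, 1954; Drton, 2009), and the work lies in finding the cone and evaluating the projection.

Our goal is to do this for every fixed number $k$ of superfluous components. The main result, Proposition 3.2, assumes normal predictors and lets first $n$ and then $p-m$ grow. It says that the estimator keeps a share $\psi_r(k)-o(1)$ or more of its efficiency gain, in every direction and for every model. The constant is best possible, and for one response it is $(k+1)^{-2}$. A single superfluous component can therefore cost three quarters of the gain, and in this limit no more.

Section 2 reviews the estimator and gives an expansion whose error does not depend on $p$ or on gaps between immaterial eigenvalues. Section 3 contains the limit distribution and the sharp constant. In Section 4 we let $p$ grow with $n$, for normal data with one response. Comparisons with PLS are made in Section 5, and Section 6 is a discussion. Proofs are in Appendix A.

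We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $[A,B]=AB-BA$. The letter $P$ denotes an orthogonal projection and $Q=I-P$, with matching accents and subscripts. Symmetric matrices are compared in the positive semi-definite order. Sample covariance matrices have divisor $n$.

## 2 Envelopes with superfluous components

### 2.1 Review of the likelihood-based estimator

The data are $n$ independent copies of $c=(x^T,y^T)^T$, where $x\in\mathbb R^p$, $y\in\mathbb R^r$ and

$$y=\mu+\beta^T(x-\mu_x)+\varepsilon .$$

Here $\beta\ne0$, $\Sigma_x=\operatorname{var}(x)>0$, and $\varepsilon$ is independent of $x$ with mean zero and covariance $\Sigma_{y|x}>0$. The envelope $\mathcal E$ is the smallest $\Sigma_x$-invariant subspace containing $\operatorname{span}(\beta)$. Let $m=\dim\mathcal E$ and $b=p-m$, and let $(\Gamma,\Gamma_0)$ be orthogonal with $\operatorname{span}(\Gamma)=\mathcal E$. Then

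$$\beta=\Gamma\alpha,\qquad \Sigma_x=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T .$$

Minimality means that the columns of $\alpha,\Omega\alpha,\dots,\Omega^{m-1}\alpha$ span $\mathbb R^m$. We call $(\Omega,\alpha,\Sigma_{y|x})$ the *material parameters*. The distinct eigenvalues of the immaterial covariance $\Omega_0$ are $\lambda_1,\dots,\lambda_q$, with projections $\Pi_j$ and multiplicities $b_j$. They may coincide with eigenvalues of $\Omega$.

Fix a working dimension $u=m+k$ with $0\le k<b$. Let $\widehat G$ be any measurable global minimizer, over semi-orthogonal $G\in\mathbb R^{p\times u}$, of

$$L(G)=\log|G^T(S_x-S_{xy}S_y^{-1}S_{xy}^T)G|+\log|G^TS_x^{-1}G| .$$

The estimator of CHS is $\widehat\beta_u=\widehat G(\widehat G^TS_x\widehat G)^{-1}\widehat G^TS_{xy}$, and $\widehat\beta_{\rm OLS}=S_x^{-1}S_{xy}$.

### 2.2 An expansion

For $\lambda>0$ define

$$B(\lambda)=\big(\lambda^{1/2}\alpha\Sigma_{y|x}^{-1/2},\ \lambda^{-1/2}(\Omega-\lambda I)\Omega^{-1/2}\big),\qquad M(\lambda)=B(\lambda)B(\lambda)^T .$$

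By minimality no eigenvector of $\Omega$ is orthogonal to $\operatorname{span}(\alpha)$, so $M(\lambda)>0$. The null space of $B(\lambda)$ therefore has constant dimension $r$, and we may choose a semi-orthogonal basis $K(\lambda)$ for it that is smooth in $\lambda$. Put

$$C(\lambda)=\lambda^{-1/2}K(\lambda)^T\binom{\Sigma_{y|x}^{1/2}}{0},\qquad \Delta(\lambda)=\lambda C(\lambda)^TC(\lambda)=\Sigma_{y|x}-\lambda\alpha^TM(\lambda)^{-1}\alpha .$$

The matrix $\Delta(\lambda)$ will measure the gain in prediction from one immaterial direction of variance $\lambda$. If $\lambda$ is not an eigenvalue of $\Omega$, the second block of $B(\lambda)$ is invertible. Then so is the top block of $K(\lambda)$, and $\Delta(\lambda)>0$.

For a matrix $A$ with $b$ rows and a matrix function $f$, write $A\circ f=\sum_j\Pi_jAf(\lambda_j)$. Let $S_0=\Gamma_0^TS_x\Gamma_0$ and

$$N_n=\Omega_0^{-1/2}\Gamma_0^T\big((S_{xy}-S_x\beta)\Sigma_{y|x}^{-1/2},\ S_x\Gamma\Omega^{-1/2}\big),\qquad X_n=N_n\circ(B^TM^{-1}),\qquad D_n=N_n\circ K .$$

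For projections $P$ of rank $k$ in $\mathbb R^b$ define

$$F_n(P)=\|QD_n\|_F^2+\operatorname{tr}(PS_0PS_0^{-1})-k=\|QD_n\|_F^2+\tfrac12\|S_0^{-1/2}[S_0,P]S_0^{-1/2}\|_F^2 .$$

The following proposition is deterministic.

**Proposition 2.1** *Let the eigenvalues of $\Omega_0$ lie in a compact interval $\mathcal I\subset(0,\infty)$, and let $\delta=\|S_c-\Sigma_c\|$. If $\delta$ is small enough, then*

$$\Gamma_0^T\widehat\beta_{\rm OLS}=X_n\alpha+D_n\circ C+O(\delta^2),\tag{1}$$

*and there is a projection $\widehat P$ of rank $k$, with $[S_0,\widehat P]=O(\delta)$, such that*

$$\widehat\beta_u=\widehat\beta_{\rm OLS}-\Gamma_0\widehat Q(D_n\circ C)+O(\delta^{3/2}),\qquad F_n(\widehat P)\le\min_PF_n(P)+O(\delta^3).\tag{2}$$

*The threshold for $\delta$ and the implied constants depend only on $k$, $\mathcal I$ and the material parameters.*

At the true dimension the estimator removes the noise $D_n\circ C$ from OLS. The superfluous components put back the part of that noise that lies in the range of $\widehat P$. The first term of $F_n$ draws them toward the noise, and the second keeps them near an invariant subspace of $S_0$.

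## 3 A fixed number of predictors

### 3.1 The limit distribution

Let the model be fixed, with finite fourth moments. By the central limit theorem, $\sqrt n(\widehat\beta_{\rm OLS}-\beta,\ D_n,\ S_0-\Omega_0)$ converges to a centered normal triple $(\xi,D,Y)$. Put $W=\sum_j\lambda_j^{-1}\Pi_jY\Pi_j$, and let $P$ minimize

$$F(P)=\|QD\|_F^2+\|QWP\|_F^2\tag{3}$$

among the projections of rank $k$ that commute with $\Omega_0$.

**Proposition 3.1** *Assume finite fourth moments. Then $\widehat\beta_u$ is root-$n$ consistent. If $x$ also has a density, then almost surely all minimizers of (3) give the same $QD$, and*

$$\sqrt n(\widehat\beta_u-\beta)\ \to\ \xi_u=\xi-\Gamma_0\{(QD)\circ C\}$$

*in distribution.*

When $x$ is normal, $D$ has independent standard normal entries. The blocks of $W$ are then independent of $D$ and of each other, and belong to the Gaussian orthogonal ensemble with off-diagonal variance one. Consequently

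$$\rho_j=\frac{E\|\Pi_jQD\|_F^2}{rb_j}$$

depends only on $r$, $k$ and the multiplicities. Let $V_u=\operatorname{var}\{\operatorname{vec}(\xi_u)\}$ and $V_{\rm OLS}=\Sigma_{y|x}\otimes\Sigma_x^{-1}$.

**Corollary 3.1** *If $x$ is normal and $\varepsilon$ has finite fourth moments, then*

$$V_{\rm OLS}-V_u=\sum_{j=1}^q\rho_j\,\lambda_j^{-1}\Delta(\lambda_j)\otimes\Gamma_0\Pi_j\Gamma_0^T .\tag{4}$$

*If $k\ge1$, then $0<\rho_j<1$ for all $j$, and $\xi_u$ is not normal unless $V_m=V_{\rm OLS}$.*

For $k=0$ all $\rho_j$ equal one, and (4) is the covariance formula in Proposition 4.4 of CHS. In general $\rho_j$ is the share of the gain that is retained in the $j$-th eigenspace.

### 3.2 The share of the gain that is retained

If the eigenvalues of $\Omega_0$ are simple, (3) selects the $k$ longest rows of $D$ in the eigenbasis. The expected maximum of $b$ variables with the $\chi^2_r$ distribution is at most $4\log b+2r$, since $Ee^{\chi_r^2/4}=2^{r/2}$. Hence

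$$\rho_j\ge1-\frac{k(4\log b+2r)}{rb},$$

and little is lost when $b$ is large.

With repeated eigenvalues the superfluous components can rotate toward the noise, and only the sampling error $W$ restrains them. The next proposition gives the exact extent of this effect. Divide $k$ as evenly as possible into non-negative integers $k_1,\dots,k_r$, and define

$$\psi_r(k)=\frac1r\sum_{a=1}^r\frac1{(k_a+1)^2}.$$

**Proposition 3.2** *Assume the conditions of Corollary 3.1, and fix $r$ and $k$.*

*(a) For every $\epsilon>0$ there is a $b_0$, depending only on $r$, $k$ and $\epsilon$, such that every model with $p-m\ge b_0$ has $\min_j\rho_j\ge\psi_r(k)-\epsilon$. Consequently*

$$V_{\rm OLS}-V_{m+k}\ \ge\ \{\psi_r(k)-\epsilon\}(V_{\rm OLS}-V_m).$$

*(b) If $\Omega_0=\omega_0I$, then $V_{\rm OLS}-V_{m+k}=\rho_1(V_{\rm OLS}-V_m)$, and $\rho_1\to\psi_r(k)$ as $p-m\to\infty$. Thus the constant in (a) cannot be improved.*

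For one response the shares are $1/4,1/9,1/16,\dots$. For $k\le r$ we have $\psi_r(k)=1-3k/(4r)$. Each $b$ admits finitely many patterns of multiplicities, so (a) and Corollary 3.1 also give a positive lower bound on $\rho_j$ that depends only on $r$ and $k$ and holds for all $b>k$.

## 4 A growing number of predictors

In Section 3 the eigenvalues are fixed while $n$ grows, so any two of them are either equal or eventually well separated. We now let the spectrum change with $n$, which allows gaps of the same size as the sampling error. The setting is as follows.

**(H)** The data are normal and $r=1$. The material parameters and $k$ are fixed, $p\to\infty$ and $p/n\to0$. The eigenvalues of $\Omega_0$ lie in a fixed compact subinterval of $(0,\infty)$, and their empirical distribution converges weakly to a distribution $\nu$.

Write $\sigma^2=\Sigma_{y|x}$, and define the scaled excess prediction error and the available gain by

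$$\ell(\widehat\beta)=\frac np(\widehat\beta-\beta)^T\Sigma_x(\widehat\beta-\beta),\qquad \gamma=\int\Delta\,d\nu .$$

**Proposition 4.1** *Under (H), $\ell(\widehat\beta_{\rm OLS})\to\sigma^2$ and $\ell(\widehat\beta_m)\to\sigma^2-\gamma$ in probability. Moreover:*

*(a) There is an absolute constant $c_0>0$ such that*

$$\sigma^2-\gamma-o_p(1)\ \le\ \ell(\widehat\beta_{m+k})\ \le\ \sigma^2-\frac{c_0\gamma}{(k+1)^2}+o_p(1).$$

*(b) If $\Omega_0=\omega_0I$, then $\ell(\widehat\beta_{m+k})\to\sigma^2-\gamma/(k+1)^2$ in probability.*

*(c) If $\nu$ has no atoms, then $\ell(\widehat\beta_{m+k})\to\sigma^2-\gamma$ in probability.*

Part (b) shows that the order in (a) is best possible. Under the condition of part (c), any fixed upper bound on $m$ is as good as $m$ itself to first order.

## 5 Comparisons with PLS

Let $\widetilde\beta_u$ be the SIMPLS estimator (de Jong, 1993) with $u$ components. Each successive weight $w$ maximizes $\|S_{xy}^Tw\|$ among unit vectors that are $S_x$-orthogonal to the earlier weights, and $y$ is regressed on the resulting scores. Ties may be broken in any way, and the algorithm stops if it reaches OLS. For $r=1$ this is least squares over the span of $S_{xy},S_xS_{xy},\dots,S_x^{u-1}S_{xy}$ (Helland, 1988). Write $\|v\|_\Sigma^2=v^T\Sigma_xv$.

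**Proposition 5.1** *(a) Let $r=1$, and let $f$ be a fixed polynomial of degree at most $k$ with $f(0)=1$. In the setting of Proposition 2.1, $\widetilde\beta_m-\widehat\beta_{\rm OLS}=O(\delta)$ and*

$$\|\widetilde\beta_{m+k}-\widehat\beta_{\rm OLS}\|_\Sigma\le\max_j|f(\lambda_j)|\ \|\widetilde\beta_m-\widehat\beta_{\rm OLS}\|_\Sigma+O(\delta^2).$$

*(b) Let $r$ be arbitrary and the model fixed, with finite fourth moments. If $k\ge\sum_j\min(r,b_j)$, then $\sqrt n(\widetilde\beta_{m+k}-\widehat\beta_{\rm OLS})\to0$ in probability.*

With the usual Chebyshev polynomial, the factor in (a) is at most $2\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^k$, where $\kappa$ is the ratio of the endpoints of $\mathcal I$. Univariate PLS therefore returns to OLS geometrically fast in $k$, whereas under (H) the envelope gain decays at worst like $k^{-2}$.

When $\Omega_0=\omega_0I$, the choice $f(\lambda)=1-\lambda/\omega_0$ shows that one superfluous component makes univariate PLS equivalent to OLS. By (b), $r$ of them do the same to SIMPLS for fixed $p$. These facts give a precise form to the sensitivity claim of CHS.

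The next proposition shows that the envelope estimator can be better than PLS however the number of PLS components is fixed, but also that the ordering is not universal.

**Proposition 5.2** *(a) Assume (H) with $\nu$ free of atoms. For every fixed $a\ge1$ there is a $c_a>0$ such that $\ell(\widetilde\beta_a)\ge\ell(\widehat\beta_{m+k})+c_a$ with probability tending to one.*

*(b) There are normal models with $p=3$ and $r=m=1$ in which the limit of $\sqrt n(\widetilde\beta_2-\beta)$ has smaller expected $\|\cdot\|_\Sigma^2$ than that of $\sqrt n(\widehat\beta_2-\beta)$.*

## 6 Discussion

The cost of a superfluous component depends on how the immaterial eigenvalues cluster. When they are spread out, the likelihood holds the extra directions near eigenvectors, and they absorb little noise. When they coincide, as in a factor model with spherical errors, one extra direction can absorb three quarters of the noise that the envelope would otherwise remove. Careful selection of the dimension matters most in that case.

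Our results concern global minimizers of $L$ and working dimensions $u\ge m$. They do not cover underfitting, or $p$ proportional to $n$. The sharp lower bound of Proposition 3.2 is proved with $n$ tending to infinity before $p$. In the joint limit we have proved the sharp order for one response, and the exact value in the spherical and atomless cases. We do not know whether $c_0=1$ is admissible in Proposition 4.1(a).

## Appendix A: Proofs

Auxiliary symbols are local to each proof. We use three standard facts about Gaussian matrices, in which $\mu_{\rm sc}$ is the semicircle law on $[-2,2]$.

* **(G1)** If $W$ is a $b\times b$ matrix from the Gaussian orthogonal ensemble, then in probability the spectral distribution of $W/\sqrt b$ tends to $\mu_{\rm sc}$ and its norm tends to 2 (Anderson, Guionnet and Zeitouni, 2010, Section 2.1).
* **(G2)** The singular values of a standard normal $n\times b$ matrix $Z$, $b\le n$, are within $\sqrt b+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
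* **(G3)** If $b\to\infty$ and $b/n\to0$, the spectral distribution of $\sqrt{n/b}\,(Z^TZ/n-I)$ tends to $\mu_{\rm sc}$ (Bai and Yin, 1988).

We also use the following inequality. If $A$ and $\tilde A$ are symmetric and $f$ is Lipschitz on an interval containing their spectra, then for any conforming $Z$,

$$\|f(A)Z-Zf(\tilde A)\|_F\le\operatorname{Lip}(f)\,\|AZ-Z\tilde A\|_F .\tag{5}$$

It holds entry by entry after diagonalizing $A$ and $\tilde A$.

### Proposition 2.1

Write $S=S_x$, $S_{01}=\Gamma_0^TS\Gamma$ and $Z=\Gamma_0^T\widehat\beta_{\rm OLS}$. Then $Z=\Omega_0^{-1}\Gamma_0^T(S_{xy}-S\beta)+O(\delta^2)$. Since $B^TM^{-1}B+KK^T=I$, we have

$$N_n=X_n\circ B+D_n\circ K^T .$$

The first $r$ columns of this identity give (1).

Let $G_0$ be a basis for $\operatorname{span}(G)^\perp$, let $\widehat\beta_G=G(G^TSG)^{-1}G^TS_{xy}$, and let $S_{y|x}$ be the OLS residual covariance. Schur complements give

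$$T(G):=L(G)-\log\frac{|S_{y|x}|}{|S_y|}=-\log|I-A_1^TA_1|+\log|I+A_2^TA_2|,\tag{6}$$

$$\widehat\beta_{\rm OLS}-\widehat\beta_G=S^{-1}G_0(G_0^TS^{-1}G_0)^{-1}G_0^T\widehat\beta_{\rm OLS},\tag{7}$$

where

$$A_1=(G_0^TSG_0)^{-1/2}G_0^TSG(G^TSG)^{-1/2},\qquad A_2=(G_0^TS^{-1}G_0)^{-1/2}G_0^T\widehat\beta_{\rm OLS}S_{y|x}^{-1/2}.$$

Both terms on the right of (6) are non-negative, and they may be computed from any bases of the two subspaces. The matrices $A_1$ and $A_2$ have boundedly many columns, so their spectral and Frobenius norms are comparable uniformly in $p$.

*A local expansion.* Let $(V,V_0)$ be a $b\times b$ orthogonal matrix in which $V$ has $k$ columns, and put $P=VV^T$. For $X\in\mathbb R^{b\times m}$ with $X=O(\delta)$, take

$$G=(\Gamma+\Gamma_0X,\ \Gamma_0V),\qquad G_0=(\Gamma_0-\Gamma X^T)V_0 .\tag{8}$$

Then $G_0^TG=0$ and

$$G_0^TSG=V_0^T(S_{01}+\Omega_0X-X\Omega,\ S_0V)+O(\delta^2),\qquad G_0^T\widehat\beta_{\rm OLS}=V_0^T(Z-X\alpha)+O(\delta^2).\tag{9}$$

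Call $(X,V)$ admissible if also $V_0^TS_0V=O(\delta)$. Assume this, and put $\Lambda=V_0^T\Omega_0V_0$. The matrix $\Lambda V_0^T-V_0^T\Omega_0$ has rank at most $k$ and is $O(\delta)$. By (5),

$$f(\Lambda)V_0^T=V_0^Tf(\Omega_0)+O(\delta)\tag{10}$$

for each fixed smooth $f$. Up to $O(\delta)$ we have $G_0^TSG_0=\Lambda$, $G_0^TS^{-1}G_0=\Lambda^{-1}$ and $G^TSG=\operatorname{diag}(\Omega,V^T\Omega_0V)$.

By (9) and (10), the matrix formed from $A_2$ and the first $m$ columns of $A_1$ is

$$V_0^T(N_n-X\circ B)+O(\delta^2)=\{V_0^T(X_n-X)\}\circ_\Lambda B+(V_0^TD_n)\circ_\Lambda K^T+O(\delta^2),$$

where $\circ_\Lambda$ uses the spectral decomposition of $\Lambda$. The two main terms are orthogonal because $BK=0$.

The last $k$ columns of $A_1$ are $A_3+O(\delta^2)$, where $A_3=(V_0^TS_0V_0)^{-1/2}V_0^TS_0V(V^TS_0V)^{-1/2}$. Also

$$\operatorname{tr}(PS_0PS_0^{-1})-k=\operatorname{tr}(I-A_3^TA_3)^{-1}-k=\|A_3\|_F^2+O(\delta^4).$$

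Expanding the logarithms in (6) now gives

$$T(G)=\big\|\{V_0^T(X_n-X)\}\circ_\Lambda B\big\|_F^2+F_n(P)+O(\delta^3).\tag{11}$$

*The global minimizer.* A projection commuting with $S_0$ has $F_n=O(\delta^2)$. Hence a minimizer of $F_n$, together with $X=X_n$, is admissible, and

$$T(\widehat G)\le\min F_n+O(\delta^3)=O(\delta^2).\tag{12}$$

By (6), $A_1$ and $A_2$ are $O(\delta)$ at $\widehat G$. If $P_G$ projects onto $\operatorname{span}(\widehat G)$, it follows that $Q_G\Sigma_xP_G=O(\delta)$ and $Q_G\beta=O(\delta)$. By induction $Q_G\Sigma_x^i\beta=O(\delta)$ for $i<m$, and minimality of the envelope gives $Q_G\Gamma=O(\delta)$.

Thus $P_G\Gamma(\Gamma^TP_G\Gamma)^{-1}=\Gamma+\Gamma_0X$ with $X=O(\delta)$, and $\operatorname{span}(\widehat G)\cap\mathcal E^\perp$ has dimension $k$. So $\operatorname{span}(\widehat G)$ has a basis of the form (8), which is admissible by (9). Let $\widehat P=VV^T$.

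The matrix $M$ is uniformly positive definite on $\mathcal I$. Comparing (11) with (12) therefore gives the inequality in (2), and also $V_0^T(X_n-X)=O(\delta^{3/2})$. Finally, (7), (9) and (10) give

$$\widehat\beta_{\rm OLS}-\widehat\beta_u=\Gamma_0\widehat Q(Z-X\alpha)+O(\delta^2),$$

and (1) completes the proof.

### Proposition 3.1

Root-$n$ consistency follows from (2), since $\delta=O_p(n^{-1/2})$.

*Uniqueness.* Suppose that $x$ has a density. No non-zero quadratic form in $x-\mu_x$ is almost surely constant. The entries of $(x-\mu_x)\varepsilon^T$ have a nonsingular covariance matrix and are uncorrelated with all such forms. Hence the limit of $\sqrt n(N_n,S_0-\Omega_0)$ is nondegenerate, and $D$ has a density given $W$.

For fixed $W$, the function

$$D\mapsto\max_P\{\|PD\|_F^2-\|QWP\|_F^2\}$$

is finite and convex, so it is differentiable almost everywhere. At a point of differentiability its gradient equals $2PD$ for every minimizer $P$ of (3). Thus $PD$ and $QD$ are almost surely unique.

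*Convergence.* By Skorokhod's theorem we may suppose that $\sqrt n(S_c-\Sigma_c)$ converges almost surely. Let $P_n\to P$ along a subsequence on which $nF_n(P_n)$ is bounded. Then $[S_0,P_n]=O(n^{-1/2})$, so $P$ commutes with $\Omega_0$. Also $S_0^{-1/2}$ may be replaced by $\Omega_0^{-1/2}$ in $nF_n(P_n)$ with error $o(1)$. Since $\Pi_j[\Omega_0,P_n]\Pi_j=0$,

$$\sqrt n\,\Pi_j[S_0,P_n]\Pi_j\to[\Pi_jY\Pi_j,P].$$

Discarding the other blocks gives $\liminf nF_n(P_n)\ge F(P)$.

Conversely, let $P$ commute with $\Omega_0$. Choose a skew-symmetric $A$ with $[A,\Omega_0]=Y-\sum_j\Pi_jY\Pi_j$, and put $O_n=\exp(A/\sqrt n)$. Then

$$O_n^TS_0O_n=\Omega_0+n^{-1/2}\sum_j\Pi_jY\Pi_j+o(n^{-1/2}),$$

so $nF_n(O_nPO_n^T)\to F(P)$.

By (2), every limit point of $\widehat P$ therefore minimizes (3). For such a point $Q(D\circ C)=(QD)\circ C$, and uniqueness gives the result.

### Corollary 3.1

For normal $x$, a calculation of covariances shows that the limits of $\sqrt n\,\Gamma^T(S_{xy}-S_x\beta)$, $\sqrt nN_n$ and $\sqrt n(S_0-\Omega_0)$ are independent, and that the second is standard normal. Since $BK=0$, the limits of $\sqrt nX_n$ and $\sqrt nD_n$ are independent. By (1),

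$$\xi_u=\xi_m+\Gamma_0\{(PD)\circ C\},$$

where $\xi_m$ is normal and independent of $(D,W)$.

Let $O$ be orthogonal and commute with $\Omega_0$, and let $O_1$ be an $r\times r$ orthogonal matrix. The map $(D,W)\mapsto(ODO_1,OWO^T)$ preserves the distribution and sends $PD$ to $OPDO_1$. Use sign changes and permutations in an eigenbasis of $\Omega_0$. They show that the entries of $PD$ are centered and uncorrelated, with a common variance in each eigenspace. That variance is $1-\rho_j$, and (4) follows.

Now let $k\ge1$. To see that $\rho_j>0$, take a diagonal $W$ with distinct entries. Take $\tilde D$ whose rows have distinct non-zero lengths, the shortest lying in block $j$, and put $D=t\tilde D$. As $t\to0$, the minimizers of (3) converge to the projection onto the $k$ longest rows. So for small $t>0$ all minimizers have $\Pi_jQD\ne0$. By compactness this persists in a neighborhood of $(D,W)$, which has positive probability.

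Next take unit vectors $v\in\operatorname{span}(\Pi_j)$ and $z\in\mathbb R^r$, and consider the event

$$v^TDz>t+2,\qquad\|D-(v^TDz)vz^T\|_F\le1,\qquad\|W\|_F\le1 .$$

On this event any projection that fixes $v$ has $F\le2$, so the minimizer satisfies $v^TPDz>t$. The event has probability equal to a positive constant times the standard normal tail at $t+2$. Hence $\rho_j<1$. Moreover $v^TPDz$, whose variance is $1-\rho_j<1$, cannot be normal.

If $V_m\ne V_{\rm OLS}$, some $C(\lambda_j)$ is non-zero. A linear functional of $\xi_u$ is then the sum of such a variable and an independent normal variable. By Cramér's theorem it is not normal.

### Proposition 3.2

The proof rests on an extremal problem for the shift operator. Estimating a self-commutator through finite-rank projections is an idea of Berger and Shaw (1973). Here we combine it with interlacing to get an exact value. For $t>0$ put

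$$\phi_k(t)=\sum_{a=1}^r\frac{t}{1+tk_a},\qquad\text{so that}\qquad\phi_k'(1)=r\psi_r(k).$$

**Lemma A.1** *Let $U$ be an isometry of a real Hilbert space with $I-UU^T=EE^T$, where $E$ has $r$ orthonormal columns, and let $W=U+U^T$. Every projection $P$ of rank $k$ satisfies*

$$t\|QE\|_F^2+\|QWP\|_F^2\ge\phi_k(t).$$

*For each $t>0$, equality holds for some such $U$, $E$ and $P$.*

PROOF. Let the columns of $V$ be an orthonormal basis for the range of $P$. Put $X=V^TUV$, $A_+=QUV$ and $A_-=QU^TV$. Then

$$A_+^TA_+=I-X^TX,\qquad A_-^TA_-=I-XX^T-V^TEE^TV .$$

Let $\sigma_1\ge\dots\ge\sigma_k$ and $\tau_1\ge\dots\ge\tau_k$ be the singular values of $A_+$ and $A_-$, with $\sigma_i=0$ for $i>k$. The matrices $X^TX$ and $XX^T$ have the same eigenvalues, and $V^TEE^TV$ is positive semi-definite of rank at most $r$. Weyl's inequalities and the trace give

$$1\ge\sigma_i\ge\tau_i\ge\sigma_{i+r},\qquad\sum_i(\sigma_i^2-\tau_i^2)=r-\|QE\|_F^2 .$$

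Split $\{1,\dots,k\}$ into residue classes modulo $r$, whose sizes are $k_1,\dots,k_r$. Within class $a$, the intervals $(\tau_i,\sigma_i)$ are disjoint subsets of $[0,1]$. Let $s_a$ be their total length. The integral of $2x$ over them is at most $1-(1-s_a)^2$, so

$$\|QE\|_F^2\ge\sum_a(1-s_a)^2 .$$

By von Neumann's trace inequality and the Cauchy–Schwarz inequality,

$$\|QWP\|_F^2=\|A_++A_-\|_F^2\ge\sum_i(\sigma_i-\tau_i)^2\ge\sum_{a:\,k_a>0}s_a^2/k_a .$$

The bound follows from $t(1-s)^2+s^2/k_a\ge t/(1+tk_a)$. An empty class contributes $t$.

For equality, by taking direct sums it is enough to treat $r=1$. The case $k=0$ is trivial. For $k\ge1$ put $h=t/(1+tk)$, $\tau_i=1-ih$ and $c_i=(1-\tau_i^2)^{1/2}$ for $0\le i\le k$, so that $c_0=0$ in this proof. On a space with orthonormal basis $v_1,\dots,v_k,w_1,w_2,\dots$ define

$$Uv_i=c_{i-1}v_{i-1}+\tau_{i-1}w_i,\qquad Uw_i=-\tau_iv_i+c_iw_{i+1}\qquad(1\le i\le k),$$

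and $Uw_i=w_{i+1}$ for $i>k$. These images, together with $E=c_kv_k+\tau_kw_{k+1}$, form an orthonormal basis.

Let $P$ project onto $v_1,\dots,v_k$. Then $QWv_i=(\tau_{i-1}-\tau_i)w_i=hw_i$ and $\|QE\|=\tau_k=h/t$. The criterion equals $h^2/t+kh^2=h$. ∎

**Lemma A.2** *Let $W_n$ be symmetric matrices with $\limsup\|W_n\|\le2$, and suppose that $E_n^T1_J(W_n)E_n\to\mu_{\rm sc}(J)I_r$ for every interval $J$. Then*

$$\min_{\operatorname{rank}P=k}\{t\|QE_n\|_F^2+\|QW_nP\|_F^2\}\to\phi_k(t).$$

*If $P_n$ attains the minimum for $t=1$ up to $o(1)$, then $\|Q_nE_n\|_F^2\to r\psi_r(k)$.*

PROOF. In Lemma A.1 the columns of $E,UE,U^2E,\dots$ are orthonormal. Also $WE=UE$, and $WU^iE=U^{i+1}E+U^{i-1}E$ for $i\ge1$. This is the recurrence of the orthonormal polynomials of $\mu_{\rm sc}$. Hence $E^T1_J(W)E=\mu_{\rm sc}(J)I_r$, and clearly $\|W\|\le2$.

We transfer projections between such a pair and $(W_n,E_n)$, in either direction. Call the source $(W,E,P)$ and the target $(\tilde W,\tilde E)$. Partition $\mathbb R$ into $N$ intervals that cut $[-2,2]$ into equal pieces, and let $H_l$ and $\tilde H_l$ be the corresponding spectral projections. Replace both operators by the same step function of themselves. This changes them by at most $4/N+o(1)$ in norm.

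Each interval contains arbitrarily many disjoint subintervals of positive $\mu_{\rm sc}$-measure. So $\tilde H_l$ has rank at least $k+r$ for large $n$. There is then an isometry from $H_l\{\operatorname{span}(P)+\operatorname{span}(E)\}$ into the range of $\tilde H_l$ that carries $H_lE(E^TH_lE)^{-1/2}$ to $\tilde H_l\tilde E(\tilde E^T\tilde H_l\tilde E)^{-1/2}$.

The direct sum of these isometries intertwines the two step operators and sends $E$ to $\tilde E+o(1)$. The image of $\operatorname{span}(P)$ therefore has the same criterion value up to $O(1/N)+o(1)$. The two parts of Lemma A.1 now give the first claim.

Evaluating the criterion for $t$ at $P_n$ gives

$$\phi_k(t)\le\phi_k(1)+(t-1)\|Q_nE_n\|_F^2+o(1).$$

Letting $t\to1$ from both sides proves the second claim. ∎

By passing to subsequences, Lemma A.2 also holds with convergence in probability. Let $D_i$ and $W_i$ be the blocks of $D$ and $W$ in the $i$-th eigenspace. By (G1) and independence, the lemma applies to $(W_i,D_i)/\sqrt{b_i}$ whenever $b_i\to\infty$. Part (b) follows, since $\|D\|_F^2/b$ is uniformly integrable. The gain in (b) is non-zero whenever $\omega_0$ is not an eigenvalue of $\Omega$, which shows that the constant is sharp.

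For (a), let $f_i(l)$ be the minimum of (3) within block $i$ at rank $l$. It is non-increasing in $l$: adjoining to the range of $P$ an eigenvector of $QW_iQ$ from the range of $Q$ increases neither term. The block ranks $l_i$ of an optimal $P$ therefore minimize $\sum_if_i(l_i)$ subject to $\sum_il_i\le k$.

Take any sequence of multiplicity patterns with $b\to\infty$, and one block $j$ in each. It suffices to show that $\liminf\rho_j\ge\psi_r(k)$. By passing to subsequences we may assume that $b_j\to\infty$ or that $b_j$ is constant.

If $b_j\to\infty$, apply Lemma A.2 at each rank $0,\dots,k$. Since $\psi_r$ is decreasing,

$$\|\Pi_jQD\|_F^2/(rb_j)=\psi_r(l_j)+o_p(1)\ge\psi_r(k)+o_p(1).$$

Fatou's lemma gives the claim.

If $b_j$ is constant, we show that $l_j=0$ with probability tending to one, so that $\rho_j\to1$. Suppose that $l_j\ge1$. Setting $l_j=0$ costs at most $\|D_j\|_F^2=O_p(1)$ and frees a dimension. Along a further subsequence there are two cases.

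* Some $b_i\to\infty$. Since $\phi_l(1)$ is strictly decreasing in $l$, Lemma A.2 gives $\min_{l<k}\{f_i(l)-f_i(l+1)\}\to\infty$ in probability.
* All multiplicities are bounded, so the number of blocks diverges. Using an eigenvector of $W_i$ shows that the differences $f_i(0)-f_i(1)$ are at least independent $\chi_r^2$ variables. The $k$-th largest of them over $i\ne j$ diverges in probability, and one of the best $k$ blocks has $l_i=0$.

In either case, moving the freed dimension lowers the criterion with probability tending to one, contrary to optimality. The matrix inequality in (a) follows from (4).

### Proposition 4.1

By (G2), $\delta=O(\sqrt{p/n})$ with probability tending to one. All order symbols in this proof are meant in probability.

Conditioning on the immaterial predictors gives $N_n=n^{-1/2}\Omega_0^{-1/2}S_0^{1/2}N$, where $N$ is standard normal and independent of $S_0$. Therefore

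$$\sqrt{n/p}\,D_n=e+o(1),\qquad\sqrt{n/p}\,\Omega_0^{1/2}X_n\alpha=v+o(1).$$

Here $e\sim N(0,I/p)$, $v\sim N(0,\{\sigma^2I-\Delta(\Omega_0)\}/p)$ and $S_0$ are independent.

Put $g(\lambda)=\lambda^{1/2}C(\lambda)$, so that $g^2=\Delta$. The term $\Gamma^T(\widehat\beta_{\rm OLS}-\beta)=O(n^{-1/2}+\delta^2)$ is negligible. By (5), $\widehat P$ commutes with smooth functions of $\Omega_0$ up to $O(\delta)$. Thus (1) and (2) give

$$\ell(\widehat\beta_{\rm OLS})=\|v+g(\Omega_0)e\|^2+o(1)\to\sigma^2,\qquad\ell(\widehat\beta_u)=\|v+\widehat Pg(\Omega_0)e\|^2+o(1).$$

*The cross term.* The projection $\widehat P$ may depend on $v$, so this term needs an argument. Put $z=g(\Omega_0)v$ and

$$\Psi(e)=\min_P\big[\|Qe\|^2+(n/p)\{\operatorname{tr}(PS_0PS_0^{-1})-k\}\big].$$

The function $\Psi^{1/2}$ is 1-Lipschitz and is at most $\|e\|$. Given $S_0$, the vector $e+tz$ is distributed as $(I+t^2A)^{1/2}e$ for a bounded $A\ge0$. Gaussian concentration therefore gives $\Psi(e+tz)=\Psi(e)+O(t^2)+o(1)$ for each fixed $|t|\le1$.

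On the other hand, evaluating at $\widehat P$ and using (2) gives

$$\Psi(e+tz)\le\Psi(e)+2t\,z^T\widehat Qe+O(t^2)+o(1).$$

Taking small $t$ of both signs shows that $z^T\widehat Qe\to0$. Since $z^Te\to0$ as well,

$$\ell(\widehat\beta_u)=\sigma^2-\gamma+\|\widehat Pg(\Omega_0)e\|^2+o(1).\tag{13}$$

This proves the case $k=0$ and the lower bound in (a).

*Part (b).* Put $W_n=\sqrt{n/b}\,(S_0/\omega_0-I)$. Then $(n/b)F_n(P)=\|Qe\|^2+\|QW_nP\|_F^2+o(1)$ uniformly in $P$. By (G2) and (G3), Lemma A.2 applies to $(W_n,e)$. Hence $\|\widehat Qe\|^2\to(k+1)^{-2}$, and (13) gives (b).

For the remaining parts we need a bound near each atom of $\nu$. Its first step is a version of the density bound for semicircular convolutions (Biane, 1997). Its last step pairs a commutator with a Hilbert transform, in the manner of Voiculescu (1979).

**Lemma A.3** *Assume (H) with $k\ge1$, and let $\lambda_*$ be an atom of $\nu$ of mass $w$. Let $\Pi$ project onto the eigenvectors of $\Omega_0$ with eigenvalues within $h_n$ of $\lambda_*$, where $h_n\to0$ slowly enough. Then $\|\widehat Q\Pi e\|^2\ge c_0w/k^2-o_p(1)$ for an absolute constant $c_0\in(0,1]$.*

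PROOF. The criterion $F_n$ is unchanged by scaling $S_0$, so take $\lambda_*=1$. Put $\vartheta=\sqrt{wb/n}$, so that $\delta=O(\vartheta)$. Choose $h_n$ so that $\vartheta/h_n\to0$ and the proportion of eigenvalues within $h_n/4$ of 1 tends to $w$. Then $\operatorname{rank}\Pi=\{1+o(1)\}wb$.

Let $\varphi$ equal one within $h_n/4$ of 1, equal zero beyond $h_n/2$, and be linear in between. Put

$$\Phi=\varphi(S_0),\qquad W=S_0/\vartheta,\qquad d=S_0D_n/\vartheta,\qquad\tilde d=\Phi d .$$

By (5), $\|\Phi-\Pi\|_F^2=o(b)$. Since $e$ is independent of $S_0$, it follows that $\tilde d=w^{-1/2}\Pi e+o(1)$ and $\|\tilde d\|\to1$.

*Step 1: the spectrum cannot concentrate.* Fix $\eta>0$. Let $\bar d$ be the projection of $d$ onto the eigenvectors of $S_0$ with eigenvalues within $h_n/2$ of 1. Let $d_l$ be the part of $\bar d$ belonging to eigenvalues of $W$ in $[l\eta,(l+1)\eta)$. We claim that, with probability tending to one,

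$$\max_l\|d_l\|^2\le7\eta.\tag{14}$$

Take $\Omega_0=\operatorname{diag}(\omega_i)$. Consider points $z=(l+\mathrm i)\eta\vartheta$ with $|\operatorname{Re}z-1|\le2h_n/3$. Every sample eigenvalue is within $O(\vartheta)$ of some $\omega_i$, so only $O(b)$ non-random values of $l$ matter. Let $R=(S_0-z)^{-1}$ and $\tau=\operatorname{Im}\operatorname{tr}R$, and suppose that $\tau\ge n\vartheta$.

If $|\omega_i-1|>h_n$, the identity $R(\Omega_0-z)=I-R(S_0-\Omega_0)$ shows that column $i$ of $R$ has norm $O(1/h_n)$. Since $\operatorname{Im}R_{ii}$ is $\eta\vartheta$ times the squared norm of that column, these indices contribute $O(b\vartheta/h_n^2)=o(n\vartheta)$ to $\tau$.

For the other indices, let $S^{(i)}$ be $S_0$ without row and column $i$. Let $R^{(i)}$ be its resolvent, and let $s_i$ be the deleted off-diagonal column. The Schur complement formula gives

$$|R_{ii}|\le1/\operatorname{Im}(s_i^TR^{(i)}s_i).$$

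Given $S^{(i)}$, we have $s_i\sim N(0,\omega_iS^{(i)}/n)$. Also $|\operatorname{tr}R-\operatorname{tr}R^{(i)}|\le1/(\eta\vartheta)=o(n\vartheta)$, and eigenvalues below $1/2$ contribute $O(b\vartheta)=o(n\vartheta)$ to $\operatorname{Im}\operatorname{tr}R^{(i)}$. The conditional mean of $\operatorname{Im}(s_i^TR^{(i)}s_i)$ is therefore at least $\{1-o(1)\}\tau/(2n)$.

This quadratic form is a sum of $b-1$ independent $\chi_1^2$ variables with weights $O(\vartheta/b)$. It deviates from its mean by more than $\vartheta/8$ with probability exponentially small in $b$. By a union bound over $i$ and $l$, it is at least $\tau/(4n)$ whenever $\tau\ge n\vartheta$. Hence

$$\tau\le\{4+o(1)\}(n\vartheta)^2/\tau+o(n\vartheta).$$

So $\tau\le3n\vartheta$ in all cases. Each interval then contains at most $2\eta\vartheta\tau\le6\eta wb$ eigenvalues. The independence of $e$ and $S_0$, and a chi-squared tail bound, give (14).

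Now define

$$H=\sum_{l\ne l'}\frac{d_ld_{l'}^T}{\eta(l-l')} .$$

Hilbert's inequality says that the matrix with off-diagonal entries $1/(l-l')$ and zero diagonal has norm at most $\pi$. If the eigenvalues of $W$ are rounded down to multiples of $\eta$, its commutator with $H$ becomes $\bar d\bar d^T-\sum_ld_ld_l^T$. Thus (14) gives

$$\|H\|\le7\pi,\qquad\|[W,H]-\bar d\bar d^T\|\le51\eta.\tag{15}$$

*Step 2: stationarity.* Let $P$ minimize $F_n(P)+\vartheta^2\|P-\widehat P\|_F^2$ over projections of rank $k$. By (2), $P-\widehat P=O(\vartheta^{1/2})$ and $[S_0,P]=O(\vartheta)$. The first-order condition gives

$$Q(S_0PS_0^{-1}+S_0^{-1}PS_0-D_nD_n^T)P=o(\vartheta^2).$$

Let $A_{11},A_{21},A_{22}$ be the blocks of $S_0$ relative to $P$ and $Q$, so that $A_{21}=O(\vartheta)$. By block inversion the condition reads

$$A_{21}A_{11}^{-1}-A_{22}^{-1}A_{21}=QD_nD_n^TP+o(\vartheta^2).$$

Multiply on the left by $A_{22}$ and on the right by $A_{11}$. With $W_1=PWQ+QWP$, the result is

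$$[W,W_1]=Qdd^TP-Pdd^TQ+o(1).\tag{16}$$

All terms have bounded rank, so (16) holds in the trace norm. In particular $[S_0,W_1]=O(\vartheta)$. By (5), $\Phi$ commutes with both $P$ and $W_1$ up to $O(\vartheta/h_n)=o(1)$.

*Step 3: a trace bound.* Fix $s>0$ and put

$$R_s=s(sI+\mathrm iW_1)^{-1},\qquad Z=\operatorname{Re}R_s=s^2(s^2I+W_1^2)^{-1},\qquad\Theta=I-QZ .$$

The matrix $Z$ commutes with $P$. Hence $P\le\Theta\le I$ and $\operatorname{rank}\Theta\le2k$. We have

$$[W,\Theta]=[W,P]Z-Q[W,Z].$$

Since $[W,P]=(Q-P)W_1$ and $\operatorname{rank}W_1\le2k$, the first term has trace norm at most $ks$. For the second, use $[W,R_s]=-(\mathrm i/s)R_s[W,W_1]R_s$ and $\|R_s\|\le1$. Moving $\Phi$ inward and applying (16) gives

$$\|\Phi[W,\Theta]\Phi\|_1\le ks+2\|Q\tilde d\|/s+o(1).$$

Since $\Phi\bar d=\tilde d$ and $\Phi$ commutes with $W$, (15) now yields

$$\|P\tilde d\|^2\le\operatorname{tr}(\Phi\Theta\Phi\,\bar d\bar d^T)\le\operatorname{tr}(\Phi[\Theta,W]\Phi H)+102k\eta\le7\pi\{ks+2\|Q\tilde d\|/s\}+102k\eta+o(1).$$

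Take $s=1/(56\pi k)$ and $\eta=1/(816k)$. Because $\|\tilde d\|\to1$, we obtain

$$3/4\le(784\pi^2k+1)\|Q\tilde d\|+o(1).$$

Since $P-\widehat P\to0$, the lemma follows. ∎

*Parts (a) and (c).* Let $k\ge1$ and fix $\theta\in(0,1)$. Let $\lambda^{(1)},\dots,\lambda^{(J)}$ be the atoms of $\nu$ with masses $w_l\ge\theta$. Let $\Pi^{(l)}$ be the corresponding projections from Lemma A.3, and put $\Pi^{(0)}=I-\sum_{l\ge1}\Pi^{(l)}$.

Since $[\Omega_0,\widehat P]=O(\delta)$, the range of $\widehat P$ has an orthonormal basis $v_1,\dots,v_k$ with $\|(\Omega_0-t_i)v_i\|=O(\delta)$ for some numbers $t_i$. So, up to $o(1)$, each $v_i$ lies in the spectral subspace of any fixed window around $t_i$.

The limiting spectral measure on the range of $\Pi^{(0)}$ has no atom of mass $\theta$ or more. We can therefore partition the spectral interval into finitely many pieces whose closures have mass below $2\theta$. A short enough window meets at most two of them. Hence

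$$\|\widehat Pg(\Omega_0)\Pi^{(0)}e\|=O(\sqrt\theta)+o(1).$$

If $\nu$ has no atoms, then $\Pi^{(0)}=I$. Letting $\theta\to0$ in (13) proves (c).

In general, (5) gives $\Pi^{(l)}\widehat P\Pi^{(l')}=O(\delta)$ for distinct $l,l'\ge1$. Lemma A.3 then gives

$$\|\widehat Pg(\Omega_0)e\|^2\le\Big(1-\frac{c_0}{k^2}\Big)\sum_{l=1}^Jw_l\Delta(\lambda^{(l)})+O(\sqrt\theta)+o(1).$$

The sum is at most $\gamma$. Letting $\theta\to0$ in (13) proves (a).

### Proposition 5.1

*(a)* The vector $\widehat\beta_{\rm OLS}-\widetilde\beta_u$ has the smallest $S_x$-norm among vectors $h(S_x)\widehat\beta_{\rm OLS}$, where $h$ is a polynomial with $\deg h\le u$ and $h(0)=1$. The choice $h(\lambda)=|I-\lambda\Omega^{-1}|$ shows that $\zeta=\widehat\beta_{\rm OLS}-\widetilde\beta_m=O(\delta)$.

By the normal equations, $\zeta$ is orthogonal to $S_x^iS_{xy}=\Gamma\Omega^{i+1}\alpha+O(\delta)$ for $1\le i\le m$. Hence $\Gamma^T\zeta=O(\delta^2)$. For $u=m+k$ the vector

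$$f(S_x)\zeta=\Gamma_0f(\Omega_0)\Gamma_0^T\zeta+O(\delta^2)$$

is a competitor, and the bound follows.

*(b)* Consider SIMPLS applied to a covariance matrix $A_n\to A>0$ and a cross-covariance matrix $H_n\to H$. Let $\delta_n=\|A_n-A\|+\|H_n-H\|$, and let $m'$ be the dimension of the $A$-envelope of $\operatorname{span}(H)$. Let $W_i$ contain the first $i$ weights. We claim that for $i<m'$,

$$w_{i+1}=H_na-A_nW_ia'\qquad\text{with }a,a'\text{ bounded}.$$

The weight $w_{i+1}$ is a leading left singular vector of the projection of $H_n$ onto $\operatorname{span}(A_nW_i)^\perp$. The weights are $A_n$-orthogonal unit vectors, so $W_i$ is well conditioned. It therefore suffices that the leading singular value stay away from zero.

Suppose that it does not. Along a subsequence, $W_i$ converges to a matrix $W_*$ of rank $i$ with $\operatorname{span}(H)\subseteq\operatorname{span}(AW_*)$. The claim for earlier indices gives $\operatorname{span}(W_*)\subseteq\operatorname{span}(AW_*)$. So $\operatorname{span}(W_*)$ is $A$-invariant and contains $\operatorname{span}(H)$, contradicting $i<m'$.

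By induction, the first $m'$ weights lie within $O(\delta_n)$ of the envelope. The coefficient after $m'$ steps is thus $A_n^{-1}H_n+O(\delta_n)$, and later steps do not increase the error in the $A_n$-norm.

Apply this first to $(S_x,S_{xy})$, along any sequence with $\delta\to0$. It gives $\widehat\beta_{\rm OLS}-\widetilde\beta_m=O_n\zeta_n$ with $\zeta_n=O(\delta)$, where $O_n\to\Gamma_0$ is a semi-orthogonal basis for $\operatorname{span}(S_xW_m)^\perp$. The remaining steps are SIMPLS for the pair $(\Lambda_n,\Lambda_n\zeta_n)$, where $\Lambda_n=O_n^TS_xO_n\to\Omega_0$. Their weights are unaffected by scaling $\zeta_n$.

Along a subsequence, $\zeta_n/\delta\to\zeta$. The $\Omega_0$-envelope of $\operatorname{span}(\zeta)$ has dimension at most $\sum_j\min(r,b_j)\le k$. A second application therefore gives $\widetilde\beta_{m+k}-\widehat\beta_{\rm OLS}=o(\delta)$, which proves (b).

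### Proposition 5.2

*(a)* We have $\widetilde\beta_a=f(S_x)S_{xy}$ for a random polynomial $f$ of degree below $a$. Let $|f|$ be the norm of its coefficient vector. Expanding powers of $S_x$ to first order gives, uniformly in $f$,

$$\Gamma^Tf(S_x)S_{xy}=\alpha_f+O(\delta|f|),\qquad\Gamma_0^Tf(S_x)S_{xy}=N_n\circ h_f+O(\delta^2|f|).$$

Here $\alpha_f=\Omega f(\Omega)\alpha$ and

$$h_f(\lambda)=\lambda^{1/2}\binom{\sigma f(\lambda)}{\Omega^{1/2}\{\Omega f(\Omega)-\lambda f(\lambda)I\}(\Omega-\lambda I)^{-1}\alpha},$$

with the divided difference read as a polynomial.

The immaterial part of $\ell$ is $\mathcal Q(f)+o_p(|f|^2)$, where $\mathcal Q(f)=\int\lambda\|h_f\|^2d\nu$ is a positive definite quadratic form. On the event $\ell(\widetilde\beta_a)\le\sigma^2+1$, it follows that $|f|$ is bounded and $\alpha_f\to\alpha$. On that event, therefore, $\ell(\widetilde\beta_a)\ge\mathcal Q_*-o_p(1)$, where $\mathcal Q_*$ is the minimum of $\mathcal Q$ subject to $\alpha_f=\alpha$. If no such $f$ exists, the event has vanishing probability.

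Direct multiplication gives $Bh_f=\alpha_f$. So $\alpha_f=\alpha$ implies

$$\lambda\|h_f(\lambda)\|^2\ge\lambda\alpha^TM(\lambda)^{-1}\alpha=\sigma^2-\Delta(\lambda).$$

Equality requires $h_f=B^TM^{-1}\alpha$, and hence $f(\lambda)=\alpha^TM(\lambda)^{-1}\alpha/\sigma^2$. The right side is a positive rational function bounded by $1/\lambda$, so a polynomial agrees with it at only finitely many points. Since $\nu$ has no atoms, $\mathcal Q_*>\sigma^2-\gamma$. Proposition 4.1(c) completes the proof.

*(b)* Take $\Omega=1$ and $\Omega_0=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1<\lambda_2$. The minimum of two independent $\chi_1^2$ variables has mean $1-2/\pi$, so $\rho_1=\rho_2=(1-2/\pi)/2$. Since $\Delta\le\sigma^2$, (4) gives

$$E\|\xi_2\|_\Sigma^2\ge(2+2/\pi)\sigma^2 .$$

Let $N_1,N_2\in\mathbb R^2$ be the columns of the limit of $\sqrt nN_n$, and put $\zeta=\widehat\beta_{\rm OLS}-\widetilde\beta_1$. Since $\widetilde\beta_1=\{1+O(\delta)\}S_{xy}$, we have

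$$\sqrt n\,\Sigma_x^{1/2}\zeta\to\Gamma_0z,\qquad z=\sigma N_1-\Omega_0(\sigma N_1+\alpha N_2).$$

The second step removes from $\zeta$ its $S_x$-orthogonal projection onto $\operatorname{span}(S_{xy},S_x\zeta)$. Hence $\sqrt n\,\Sigma_x^{1/2}(\widehat\beta_{\rm OLS}-\widetilde\beta_2)\to\Gamma_0z_\perp$, where $z_\perp$ is the part of $z$ orthogonal to $\Omega_0z$. The limit for PLS therefore has expected squared norm $\sigma^2+E\|\sigma N_1-z_\perp\|^2$.

Let $\lambda_1\to0$ with $\lambda_2$ fixed. Then $z_\perp$ tends almost surely to the projection of $\sigma N_1$ onto the first coordinate. By dominated convergence the expected squared norm tends to $2\sigma^2$, which is less than $(2+2/\pi)\sigma^2$.
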